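# A Fourth-Root Precision Threshold for Proximal Gradient Algorithms with Floating-Point Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much gradient precision the proximal gradient algorithm needs on an $\ell_1$-regularized convex problem with $n$ variables. Suppose that every gradient entry has relative error at most $\delta$, and let $\rho=\delta^2\sqrt{n/8}$. If $\rho<1-O(\delta)$, the iterates are always bounded. If $\rho>1+O(\delta)$, they can diverge on a LASSO problem, however small the stepsize. The critical dimension is therefore $(8+O(\delta))\delta^{-4}$. Well below it, the worst-case relative suboptimality is of order $\delta+\rho$. Divergence does not need an adversary: we construct a LASSO problem with three rows and $3+300\cdot16^t$ columns on which the algorithm diverges when the exact gradient is correctly rounded to $t$ significant bits. For zero-mean random errors we prove a bound that does not depend on the dimension.

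## 1. Introduction

Sparse regression, sparse classification and $\ell_1$ model predictive control all lead to the *composite problem*

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x):=g(x)+h(x),\qquad h(x)=\lambda\|x\|_1, \tag{1.1}
$$

where $g$ is a smooth convex loss and $\lambda>0$. The case $g(x)=\frac12\|Ax-y\|_2^2$ is the LASSO. The standard solver is the proximal gradient algorithm, also known as ISTA [4]. Its cost is dominated by the gradient, which makes the gradient the natural quantity to store or transmit in low precision.

### 1.1. Problem statement

We study the approximate proximal gradient algorithm

$$
x^{k+1}=\operatorname{prox}_{sh}\big[x^k-s\big(\nabla g(x^k)+\epsilon_1^k\big)\big] \tag{1.2}
$$

under the floating-point error model of Hamadouche, Wu, Wallace and Mota [10, Model 2]:

$$
|\epsilon_1^k|\le\delta\,|\nabla g(x^k)|\qquad\text{entrywise}. \tag{1.3}
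$$

The dimension enters the probabilistic bounds of [10] through the product $\sqrt n\,\delta$. For the basic algorithm, those bounds assume that the iterates stay in a ball around a solution with some probability. The explicit deterministic bound of [10] assumes summable errors instead.

For (1.1), the errors allowed by (1.3) do not fade as the algorithm converges. On the support of a solution, each entry of $\nabla g$ has modulus $\lambda$. This suggests the following question.

*For which $n$ and $\delta$ does (1.3) alone keep the iterates bounded, and how accurate is the algorithm then?*

Two special cases suggest that the iterates should be bounded for all small $\delta$, in every dimension. Without the regularizer, (1.2) decreases $g$ at every step. With the regularizer, if the relative error of each entry is constant in time, (1.2) is a diagonally scaled algorithm for a problem with slightly different $\ell_1$ weights. We show that there is nevertheless a critical dimension.

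### 1.2. Our approach

The mechanism has two stages. First, each active coordinate receives an error of size $\delta\lambda$. Through the Hessian, $n$ such errors can sustain an oscillation of size $\delta\lambda\sqrt{n/8}$ in two entries of the gradient. Second, relative errors in those two entries convert the oscillation into a steady force of size $\delta^2\lambda\sqrt{n/8}=\rho\lambda$. When $\rho>1$, this force overcomes the soft threshold along a null direction of $A$.

To show that nothing worse can happen, we use a potential that adds the *unsquared* distance to a solution to a multiple of the forward–backward envelope. The constant $8$ comes from an inequality for nearly orthogonal vectors (Lemma 3).

### 1.3. Applications

A format with $t$ significant bits has $\delta=2^{-t}$. Theorems 1–3 then give the following dimensions.

| Format | $t$ | Always bounded | Can diverge under (1.3) | Can diverge under correct rounding |
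|---|---|---|---|---|
| FP8 E5M2 | 3 | $n<2048$ | $n>36\,995$ | $n\ge1\,228\,803$ |
| FP8 E4M3 | 4 | $n<204\,800$ | $n>557\,571$ | $n\ge19\,660\,803$ |
| bfloat16 | 8 | $n<3.27\cdot10^{10}$ | $n>3.45\cdot10^{10}$ | $n\ge1.29\cdot10^{12}$ |

Asymptotically, each extra bit multiplies the safe dimension by $16$.

### 1.4. Contributions

- We prove an error bound with no summability or boundedness hypothesis, in which the dimension enters the error floor through $\sqrt n\,\delta^2$ (Theorem 1).
- We show that the resulting threshold is sharp, including its leading constant, and that the error floor has the right order (Theorem 2).
- We show that round-to-nearest already causes divergence at dimension $O(\delta^{-4})$ (Theorem 3).
- We show that zero-mean errors have no such threshold in expectation (Theorem 4).

### 1.5. Organization

Section 2 discusses earlier work. Section 3 states the results and Section 4 proves them. Section 5 concludes. The appendices recall the floating-point format and the standard facts that we use.

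## 2. Related Work

### 2.1. Approximate proximal gradient

Schmidt, Le Roux and Bach [15] proved that the $O(1/k)$ rate of the basic algorithm survives summable errors. For persistent errors their bound grows with $k$. The inexact oracles of d'Aspremont [6] and of Devolder, Glineur and Nesterov [8] cover persistent gradient errors on a bounded feasible set.

The closest work to ours is [10], from which we take the model (1.3) and the LASSO setting. Its deterministic bound contains the inner products $\epsilon_1^{k\top}(x^\star-x^{k+1})$. Our main task is to control these products without knowing in advance where the iterates are.

Other analyses measure the error relative to the step or to the gradient mapping [5, 13]. Such errors vanish at a solution, whereas those in (1.3) need not.

### 2.2. Relative gradient errors

For smooth unconstrained problems, the normwise model $\|\epsilon_1^k\|_2\le\delta\|\nabla g(x^k)\|_2$ has been studied extensively. See [7, 16] for gradient descent and [17] for recent lower bounds. Xia et al. [18] analyse gradient descent under floating-point and stochastic rounding. Hallak and Levy [9] treat entrywise relative errors under box constraints. We know of no earlier stability threshold for (1.2)–(1.3), and of no example of divergence on the LASSO under correct rounding.

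An analysis that uses only the normwise bound cannot reach our threshold. Take $g(x)=\frac12\sum_{i<n}(x_i-2\lambda)^2$ and $x_i^0=\lambda$ for $i<n$. The normwise model allows an error of size $\delta\lambda\sqrt{n-1}$ in the last coordinate at every step. The iterates then diverge as soon as $n>1+\delta^{-2}$.

### 2.3. Tools

The forward–backward envelope is due to Patrinos and Bemporad [14]. We analyse it in the variable $x-s\nabla g(x)$, a change of variables that also underlies the backward–forward method of Attouch, Peypouquet and Redont [1]. Lemma 1(a) is the usual proximal gradient inequality with errors [10, 15], supplemented by cocoercivity.

## 3. Main Results

### 3.1. Setup and algorithm

**Assumption 1.** The function $g:\mathbb R^n\to\mathbb R$ is convex, nonnegative and differentiable, and $\nabla g$ is $L$-Lipschitz. The stepsize in (1.2) satisfies $0<s\le1/L$.

Under this assumption $f$ is coercive. We fix any minimizer $x^\star$ and write $f^\star=f(x^\star)$. Nonnegativity of $g$ also gives

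$$
\lambda\|x-x'\|_1\le f(x)+f(x')\qquad\text{for all }x,x'. \tag{3.1}
$$

Only the gradient is perturbed. All other operations in (1.2) are exact.

### 3.2. Error models

**Model A (relative errors).** The errors are arbitrary subject to (1.3), where $0<\delta\le1/7$.

**Model B (correct rounding).** We have $\nabla g(x^k)+\epsilon_1^k=\operatorname{fl}(\nabla g(x^k))$, where $\operatorname{fl}$ rounds each entry to the nearest number with $t\ge3$ significant bits (Appendix A).

Model B is a special case of Model A with $\delta=2^{-t}$. We use the quantities

$$
\rho=\delta^2\sqrt{\frac n8},\qquad \eta=\frac{\delta+\rho}{1-5\delta},\qquad V(x)=\|x-x^\star\|_2+\frac{3\,(f(x)-f^\star)}{\lambda\sqrt n}.
$$

### 3.3. Deterministic errors

**Theorem 1 (Upper bound).** *Under Assumption 1 and Model A, for every $k\ge1$,*

$$
\min_{1\le i\le k}\Big[f(x^i)-f^\star-\eta\lambda\|x^i-x^\star\|_1\Big]\le\frac{V(x^0)^2}{sk}. \tag{3.2}
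$$

*Suppose also that $\rho<1-6\delta$, which is equivalent to $\eta<1$, and put $F=\frac{1+\eta}{1-\eta}f^\star$. Then*

$$
\min_{1\le i\le k}f(x^i)\le F+\frac{V(x^0)^2}{(1-\eta)sk},\qquad
\|x^k-x^\star\|_2\le\max\Big\{V(x^0),\,\frac{4F}\lambda\Big\}. \tag{3.3}
$$

*Proof.* See Section 4.2.

A bound of the same order holds for the averaged iterate $\hat x^k=\frac1k\sum_{i=1}^kx^i$, which is the output considered in [10].

**Corollary 1.1.** *Under the hypotheses of Theorem 1, with $\rho<1-6\delta$,*

$$
\limsup_{k\to\infty}f(\hat x^k)\le\frac{1+\delta}{1-\delta}f^\star+16\rho F.
$$

*Proof.* See Section 4.3.

The proofs use $n$ only as a bound on the number of coordinates that an exact step from $x^k$ would change. If this number never exceeds some $n_0\ge1$, both results hold with $n_0$ in place of $n$. Sparse trajectories therefore need fewer bits.

For the converse, let $n\ge4$ and put

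$$
\rho_-=\frac{\delta^2}{1+\delta/2}\sqrt{\frac{n-3}8}.
$$

In the examples below, $L=\|A\|_2^2$ is the exact Lipschitz constant.

**Theorem 2 (Lower bound).** *Consider Model A.*

1. *If $\rho_->1$, then for every $\sigma\in(0,1]$ there are a LASSO problem with two rows, an initial point and a periodic error sequence such that, with $s=\sigma/L$, both $\|x^k\|_2$ and $f(x^k)$ grow linearly in $k$.*
2. *If $\rho_-<1$, then for every*
$$
C<\max\Big\{\frac{1+\delta}{1-\delta},\ \frac{1-\delta}{1-\rho_-}\Big\}
$$
*there are a LASSO problem with $f^\star>0$, an initial point and an error sequence such that, with $s=1/L$, we have $f\ge Cf^\star$ on the convex hull of the iterates.*

*Proof.* See Section 4.4.

Let $n_c(\delta)$ be the smallest dimension in which Assumption 1 and Model A allow an unbounded run. Let $\mathcal E(n,\delta)$ be the supremum of $\inf_k(f(x^k)-f^\star)/f^\star$ over all runs in dimension $n$ with $f^\star>0$. The two theorems immediately give the following.

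**Corollary 2.1.** *The critical dimension satisfies*

$$
\frac{8(1-6\delta)^2}{\delta^4}\le n_c(\delta)\le\frac{8(1+\delta/2)^2}{\delta^4}+4.
$$

*For $n\ge4$ and $\eta\le1/2$, we have $\mathcal E(n,\delta)=\Theta(\delta+\delta^2\sqrt n)$ with absolute constants. If $\delta\to0$ and $\rho\to\rho_0<1$, every limit point of $\mathcal E(n,\delta)$ lies between $\rho_0/(1-\rho_0)$ and $2\rho_0/(1-\rho_0)$.*

Model A lets the errors be chosen freely, so one might suspect that the instability is an artifact of the model. The next result rules this out.

**Theorem 3 (Divergence under correct rounding).** *For every $t\ge3$ there is a LASSO problem with three rows and $n=3+300\cdot16^t$ columns with the following property. Under Model B with $s=1/L$, both $\|x^k\|_2$ and $f(x^k)$ grow linearly in $k$ for all $x^0$ in a nonempty open set.*

*Proof.* See Section 4.5.

Adding zero columns extends the example to all larger $n$. By Theorems 1 and 3, the number of significant bits that is necessary and sufficient for boundedness under correct rounding is $\frac14\log_2n+O(1)$.

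### 3.4. Random errors

**Theorem 4 (Zero-mean errors).** *Let Assumption 1 hold and let $x^0$ be deterministic. Suppose that (1.3) holds almost surely with $\delta<1/7$, and that $\mathbb E[\epsilon_1^k\mid x^0,\dots,x^k]=0$. Then, in every dimension,*

$$
\mathbb E f(\hat x^k)-f^\star\le\frac1{1-7\delta}\Big[2\delta f^\star+\frac{\|x^0-x^\star\|_2^2}{2sk}+\frac{\delta\,(f(x^0)-f^\star)}k\Big].
$$

*Proof.* See Section 4.6.

This covers unbiased stochastic rounding of the gradient.

## 4. Proofs

### 4.1. Three lemmas

Write $p^k=\nabla g(x^k)$, $e^k=\epsilon_1^k$, $z^k=x^k-x^\star$ and $R_k=\|z^k\|_2$. Let $\operatorname{clip}$ be the projection onto $[-\lambda,\lambda]^n$, so that $\operatorname{prox}_{sh}(w)=w-s\operatorname{clip}(w/s)$. Define

$$
\xi^k=\operatorname{clip}(x^k/s-p^k-e^k),\qquad d^k=p^k+e^k+\xi^k,
$$

$$
\zeta^k=\operatorname{clip}(x^k/s-p^k),\qquad G^k=p^k+\zeta^k.
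$$

The actual step is $x^{k+1}=x^k-sd^k$, and $\xi^k\in\partial h(x^{k+1})$. The exact step would lead to $x^k-sG^k$, and $\zeta^k\in\partial h(x^k-sG^k)$. Entrywise,

$$
|\zeta^k-\xi^k|\le|e^k|\le\delta\big(\lambda\mathbf 1+|G^k|\big). \tag{4.1}
$$

Finally, put

$$
B_k=(p^k+\xi^k)^\top z^{k+1}+\frac s2\|d^k\|_2^2,\qquad X_k=|e^k|^\top|z^{k+1}|.
$$

**Lemma 1 (Distance).** *For every $k\ge0$:*

(a) $\dfrac{R_k^2-R_{k+1}^2}{2s}=B_k+e^{k\top}z^{k+1}$, *and* $B_k\ge\max\big\{f(x^{k+1})-f^\star,\ \frac s4\|d^k\|_2^2\big\}$;

(b) $|G^{k\top}z^{k+1}|\le B_k+X_k$, *and* $\frac s2\|G^k\|_2^2\le5B_k+X_k$.

*Proof.* The identity follows from $z^k=z^{k+1}+sd^k$. By (B.1) and convexity,

$$
g(x^{k+1})\le g(x^\star)+p^{k\top}z^{k+1}+\frac s2\|d^k\|_2^2,\qquad h(x^{k+1})\le h(x^\star)+\xi^{k\top}z^{k+1}.
$$

Adding these gives $B_k\ge f(x^{k+1})-f^\star$.

Let $P=p^k-\nabla g(x^\star)$. Since $-\nabla g(x^\star)\in\partial h(x^\star)$, monotonicity of $\partial h$ and (B.3) give

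$$
(p^k+\xi^k)^\top z^{k+1}\ge P^\top z^{k+1}\ge s\|P\|_2^2-sP^\top d^k\ge-\frac s4\|d^k\|_2^2. \tag{4.2}
$$

This proves $B_k\ge\frac s4\|d^k\|_2^2$, and also $|(p^k+\xi^k)^\top z^{k+1}|\le B_k$. Together with (4.1), the latter gives the first claim of (b).

Now apply (4.2) to the exact step from $x^k$. It yields $G^{k\top}z^k\ge\frac{3s}4\|G^k\|_2^2$. Hence

$$
\frac{3s}4\|G^k\|_2^2\le G^{k\top}z^{k+1}+sG^{k\top}d^k\le B_k+X_k+\frac s4\|G^k\|_2^2+s\|d^k\|_2^2.
$$

Since $s\|d^k\|_2^2\le4B_k$, the second claim follows. ∎

The next lemma limits the oscillation that the errors can sustain.

**Lemma 2 (Energy).** *There are numbers $E_k\ge0$, with $E_0=2(f(x^0)-f^\star)$, such that for all $k\ge0$,*

$$
E_k-E_{k+1}\ge s\big[(1-\delta)\|G^k\|_2^2-\delta\lambda\|G^k\|_1\big]. \tag{4.3}
$$

*Proof.* Let $w^k=x^k-sp^k$, and let $h_s$ be the Moreau envelope of $h$ (Appendix B). The forward–backward envelope at $x^k$ is

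$$
\varphi_k=\min_x\Big\{g(x^k)+p^{k\top}(x-x^k)+\frac{\|x-x^k\|_2^2}{2s}+h(x)\Big\}=g(x^k)-\frac s2\|p^k\|_2^2+h_s(w^k).
$$

The function being minimized majorizes $f$ and equals $f(x^k)$ at $x^k$. It is $1/s$-strongly convex with minimizer $x^k-sG^k$. Therefore

$$
f^\star\le\varphi_k\le f(x^k)-\frac s2\|G^k\|_2^2. \tag{4.4}
$$

Let $k\ge1$. Inequality (B.2) can be rearranged as

$$
\Big[g(x^k)-\frac s2\|p^k\|_2^2\Big]-\Big[g(x^{k-1})-\frac s2\|p^{k-1}\|_2^2\Big]\le p^{k\top}(w^k-w^{k-1}).
$$

Also $h_s(w^k)-h_s(w^{k-1})\le\zeta^{k\top}(w^k-w^{k-1})$, because $\nabla h_s(w^k)=\zeta^k$. Adding the two gives

$$
\varphi_k-\varphi_{k-1}\le G^{k\top}(w^k-w^{k-1})=-s\,G^{k\top}\big(p^k+\xi^{k-1}+e^{k-1}\big).
$$

Monotonicity of $\partial h$ at the points $x^k$ and $x^k-sG^k$ gives $G^{k\top}\xi^{k-1}\ge G^{k\top}\zeta^k$. Using this and then (4.1),

$$
\frac{\varphi_{k-1}-\varphi_k}s\ge\|G^k\|_2^2-|G^k|^\top|e^{k-1}|\ge\Big(1-\frac\delta2\Big)\|G^k\|_2^2-\frac\delta2\|G^{k-1}\|_2^2-\delta\lambda\|G^k\|_1.
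$$

For $k\ge0$ define $E_{k+1}=\varphi_k-f^\star+\frac{s\delta}2\|G^k\|_2^2\ge0$. The last display is then (4.3) for $k\ge1$. For $k=0$, (4.4) gives

$$
E_0\ge2(\varphi_0-f^\star)+s\|G^0\|_2^2\ge E_1+s(1-\delta)\|G^0\|_2^2. \qquad∎
$$

**Lemma 3 (Nearly orthogonal vectors).** *Let $b>0$, let $G$ have at most $n$ nonzero entries, and put*

$$
T=\min\Big\{\|G\|_2,\ \frac{\|G\|_2^2-2b\|G\|_1}{2b\sqrt n}\Big\}.
$$

*Then $|T|\le\|G\|_2$, and for every $z$,*

$$
|G|^\top|z|\le|G^\top z|+T\|z\|_2+b\big(2+\sqrt{n/2}\big)\|z\|_1.
$$

*Proof.* The first claim follows from $\|G\|_1\le\sqrt n\|G\|_2$. If $T=\|G\|_2$, the second follows from Cauchy–Schwarz. So assume that $T$ equals the second expression. By homogeneity, assume also that $\|z\|_2=1$.

Let $I_+=\{i:G_iz_i\ge0\}$ and let $I_-$ be its complement. Put

$$
S_\pm=\sum_{i\in I_\pm}|G_iz_i|,\qquad \alpha_\pm=\|z_{I_\pm}\|_2,\qquad q=\max\{|G|-b\mathbf 1,\,0\}.
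$$

Then $|G|^\top|z|-|G^\top z|=2\min\{S_+,S_-\}$ and $S_\pm\le b\|z\|_1+\alpha_\pm\|q_{I_\pm}\|_2$. Since $\alpha_+^2+\alpha_-^2=1$,

$$
\min\{S_+,S_-\}\le\alpha_-^2S_++\alpha_+^2S_-\le b\|z\|_1+\alpha_+\alpha_-\|q\|_2.
$$

Let $\gamma=2\alpha_+\alpha_-\in[0,1]$ and $\omega=b\sqrt n$. We have $\|q\|_2^2\le\|G\|_2^2-2b\|G\|_1+\omega^2$, so

$$
\gamma\|q\|_2\le\frac{\|q\|_2^2-\omega^2}{2\omega}+\omega\,\frac{1+\gamma^2}2\le T+\omega\sqrt{\frac{1+\gamma}2}.
$$

Finally, $\sqrt{1+\gamma}=\alpha_++\alpha_-\le\|z\|_1$. ∎

### 4.2. Proof of Theorem 1

Put

$$
b=\frac{\delta\lambda}{2(1-\delta)},\qquad \mu=\frac\delta{1-2\delta}\le\frac15,\qquad \kappa=\frac1{(1-2\delta)\lambda\sqrt n}.
$$

Let $T_k$ be the number that Lemma 3 associates with $G^k$, and let $D_k=\mu sT_k$. The right-hand side of (4.3) is at least $s\delta\lambda\sqrt n\,T_k$. Hence

$$
\kappa(E_k-E_{k+1})\ge D_k. \tag{4.5}
$$

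We first bound the error term. By (4.1), Lemma 3 and Lemma 1(b),

$$
X_k\le\delta\lambda\|z^{k+1}\|_1+\delta|G^k|^\top|z^{k+1}|\le\delta(B_k+X_k)+\delta T_kR_{k+1}+\frac{\delta+\rho}{1-\delta}\lambda\|z^{k+1}\|_1.
$$

Here we used $\delta\lambda+\delta b(2+\sqrt{n/2})=\lambda(\delta+\rho)/(1-\delta)$. Move $\delta X_k$ to the left and divide by $1-2\delta$:

$$
(1+\mu)X_k\le\mu B_k+\mu T_kR_{k+1}+\frac{(\delta+\rho)\,\lambda\|z^{k+1}\|_1}{(1-\delta)(1-2\delta)}. \tag{4.6}
$$

Since $|T_k|\le\|G^k\|_2$, Lemma 1(b) also gives

$$
\frac{D_k^2}{2s}\le\mu^2(5B_k+X_k)\le\mu(B_k+X_k). \tag{4.7}
$$

Write $\Gamma_i=f(x^i)-f^\star-\eta\lambda\|z^i\|_1$. Lemma 1(a), (4.7) and (4.6) yield

$$
\begin{aligned}
\frac{R_k^2-(R_{k+1}-D_k)^2}{2s}
&\ge B_k-X_k+\mu T_kR_{k+1}-\mu(B_k+X_k)\\
&\ge(1-2\mu)\Big[B_k-\frac{(\delta+\rho)\,\lambda\|z^{k+1}\|_1}{(1-\delta)(1-4\delta)}\Big]\\
&\ge(1-2\mu)\,\Gamma_{k+1}.
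\end{aligned} \tag{4.8}
$$

The last step uses $B_k\ge f(x^{k+1})-f^\star$ and $(1-\delta)(1-4\delta)\ge1-5\delta$.

Now define the potential $\Phi_k=R_k+\kappa E_k\ge0$. It satisfies $\Phi_0\le V(x^0)$. Suppose that $\Gamma_{k+1}\ge0$. As $1-2\mu\ge\frac12$, (4.5) and (4.8) give

$$
\Phi_{k+1}\le R_{k+1}-D_k+\kappa E_k\le\sqrt{R_k^2-s\Gamma_{k+1}}+\kappa E_k.
$$

Squaring, we obtain

$$
\Gamma_{k+1}\ge0\quad\Longrightarrow\quad\Phi_{k+1}^2\le\Phi_k^2-s\Gamma_{k+1}. \tag{4.9}
$$

If one of $\Gamma_1,\dots,\Gamma_k$ is negative, (3.2) is trivial. Otherwise it follows by summing (4.9).

Let $\eta<1$. By (3.1), $\Gamma_i\ge(1-\eta)(f(x^i)-F)$, which gives the first inequality in (3.3).

For the second, let $j$ be the last index in $\{1,\dots,k\}$ with $\Gamma_j<0$, and let $j=0$ if there is none. Apply (4.9) to the run that starts at $x^j$. It gives $R_k\le V(x^j)$. If $j\ge1$, then $f(x^j)<F$. By (3.1),

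$$
V(x)\le4f(x)/\lambda\qquad\text{for all }x, \tag{4.10}
$$

so in that case $R_k\le4F/\lambda$. ∎

### 4.3. Proof of Corollary 1.1

Theorem 1 gives $\inf_jf(x^j)\le F$. Applying its distance bound to the runs started at the points $x^j$, and using (4.10), we get $\limsup_kR_k\le4F/\lambda$.

Let $\beta_k=(\frac1k\sum_{i<k}\|G^i\|_2^2)^{1/2}$. Summing (4.3) gives

$$
(1-\delta)\beta_k^2\le\delta\lambda\sqrt n\,\beta_k+\frac{E_0}{sk}.
$$

Hence $\limsup_k\beta_k\le\delta\lambda\sqrt n/(1-\delta)$.

By Lemma 1(a), (4.1) and (3.1),

$$
(1-\delta)f(x^{i+1})\le(1+\delta)f^\star+\frac{R_i^2-R_{i+1}^2}{2s}+\delta\|G^i\|_2R_{i+1}.
$$

Average over $i<k$, and apply the Jensen and Cauchy–Schwarz inequalities. The result follows because $4\sqrt8/(1-\delta)^2\le16$. ∎

### 4.4. Proof of Theorem 2

All our examples have $s=1$ and stay in the positive orthant. The following lemma turns a periodic pattern of gradients into a LASSO problem.

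**Lemma 4 (Realization).** *Let $\Pi$ be the orthogonal projector onto a subspace $W$. Let $\bar p\ne0$ be orthogonal to $W$, and let $\bar\Pi$ project onto $\mathbb R\bar p$. Let $0<\theta\le\sigma\le1$. Suppose that $q^k\in W$ and $e^k$ have period $J$, and that the vectors $v^k=-(\bar p+q^k+e^k+\lambda\mathbf 1)$ satisfy*

$$
\bar p^\top v^k=0,\qquad q^{k+1}=q^k+\theta\Pi v^k,\qquad \Delta:=\sum_{k<J}v^k\ge0. \tag{4.11}
$$

*Let all entries of $x^0$ exceed $\sum_{k<J}\|v^k\|_\infty$, and define*

$$
g(x)=\frac1{2\theta}\big\|\theta\Pi(x-x^0)+q^0\big\|_2^2+\frac1{2\sigma}\big\|\sigma\bar\Pi(x-x^0)+\bar p\big\|_2^2.
$$

*Then $g$ is a least-squares loss with $\dim W+1$ rows and $L=\sigma$. With $s=1$ and errors $e^k$, the iterates of (1.2) satisfy $\nabla g(x^k)=\bar p+q^k$ and $x^{k+1}=x^k+v^k$.*

*Proof.* The Hessian of $g$ is $\theta\Pi+\sigma\bar\Pi$, which has norm $\sigma$. Writing the two residuals in orthonormal bases of $W$ and $\mathbb R\bar p$ gives the least-squares form.

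Suppose that $x^k=x^0+\sum_{i<k}v^i$. Then (4.11) gives $\nabla g(x^k)=\bar p+q^k$. The argument of the proximal operator in (1.2) is therefore $x^k+v^k+\lambda\mathbf 1$. The vector $x^k+v^k$ is positive, by the choice of $x^0$ and because $\Delta\ge0$. Soft thresholding thus returns $x^k+v^k$. ∎

If $\Delta\neq0$, then $x^{k+J}=x^k+\Delta$ while $g(x^k)$ is periodic. So $\|x^k\|_2$ and $f(x^k)$ grow linearly.

In our examples $\bar p\le0$, so $\bar p^\top x^0<0$ and $g(0)>0$. This implies $f^\star>0$. We may also append variables that do not occur in $g$. If they start at zero, they stay there.

**The construction.** Take $\lambda=1$. Let $m$ be the even number in $\{n-3,n-2\}$, and work in $\mathbb R^2\times\mathbb R^m$. Define $\tau$ by $\delta\tau\sqrt{m/8}=\rho_-$. Then $\tau\le\delta/(1+\delta/2)$, that is,

$$
\tau\le\delta(1-\tau/2). \tag{4.12}
$$

Choose $\pi\in\{\pm1\}^m$ with zero sum. For a parameter $c\in[0,1)$, put

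$$
a=\Big(\frac12,\,-\frac12,\,\frac\pi{\sqrt{2m}}\Big),\qquad W=\mathbb Ra,\qquad \bar p=-(c,c,\mathbf 1_m),\qquad \bar r=\tau\sqrt{m/2}.
$$

Then $\|a\|_2=1$, $a^\top\bar p=0$ and $\delta\bar r/2=\rho_-$.

Let $\chi_k$ equal $1$ for $K$ steps, then $-1$ for $K$ steps, and so on. Consider the recursion

$$
r_{k+1}=(1-\sigma)r_k+\sigma\bar r\chi_k. \tag{4.13}
$$

Its map over one period is a contraction of $[-\bar r,\bar r]$, so it has a $2K$-periodic solution in that interval. Summing (4.13) shows that this solution has mean zero. After $j\le K$ steps of a half-period, it is within $2\bar r(1-\sigma)^j$ of $\bar r$ or $-\bar r$. Hence

$$
\frac1{2K}\sum_{k<2K}|r_k|\ge\bar r\Big(1-\frac{2(1-\sigma)}{\sigma K}\Big). \tag{4.14}
$$

Set

$$
q^k=r_ka,\qquad \psi_k=\delta\Big(\frac{|r_k|}2-c\Big),\qquad e^k=-(\psi_k,\ \psi_k,\ \tau\chi_k\pi).
$$

These errors satisfy (1.3) whenever $\psi_k\ge0$. Indeed, the first two entries of $\bar p+q^k$ have modulus at least $|r_k|/2-c$. The other entries have modulus at least $1-\tau/2$, and (4.12) applies.

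The steps are

$$
v^k=-r_ka+(\psi_k+c-1)(1,1,0)+\tau\chi_k(0,0,\pi).
$$

Thus $a^\top v^k=-r_k+\bar r\chi_k$, and (4.13) is the second condition in (4.11) with $\theta=\sigma$. Moreover,

$$
\bar p^\top v^k=-2c(\psi_k+c-1),\qquad \Delta=(1,1,0)\sum_{k<2K}(\psi_k+c-1).
$$

**Part 1.** Take $c=0$. Then $\psi_k\ge0$ and $\bar p^\top v^k=0$. By (4.14), the mean of $\psi_k$ tends to $\rho_->1$ as $K\to\infty$. For large $K$, the vector $\Delta$ is therefore a positive multiple of $(1,1,0)$, and Lemma 4 applies. When $\sigma=1$, the choice $K=1$ already works.

**Part 2.** Take $\sigma=1$. The second term in the maximum matters only if $\delta<\rho_-<1$. In that case take $K=1$ and $c=(1-\rho_-)/(1-\delta)$. Then $|r_k|=\bar r$ and $\psi_k=\rho_--\delta c=1-c>0$. So Lemma 4 applies with $\Delta=0$.

Let $x^0=C_0\mathbf 1+(H,H,0)$, where $C_0$ is a sufficiently large constant and $H\to\infty$. On the convex hull of the iterates, $f\ge2H-O(1)$. The vector $(-1,-1,\frac{2c}m\mathbf 1_m)$ is orthogonal to both $a$ and $\bar p$. Adding $H$ times this vector to $x^0$ leaves $g$ equal to $g(x^0)$, which does not depend on $H$. Hence $f^\star\le2cH+O(1)$, and every $C<1/c$ is attained for large $H$.

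For the first term, apply Lemma 4 in $\mathbb R^2$ with

$$
W=\{0\},\qquad \bar p=-\Big(\frac1{1+\delta},\,\frac1{1-\delta}\Big),\qquad e^k=-\mathbf 1-\bar p.
$$

Here $|e^k|=\delta|\bar p|$ and $v^k=0$. The iterates therefore stay at $x^0=((1+\delta)H,\,1)$. The point $(0,\,1+(1-\delta)H)$ has the same value of $g$, and this value does not depend on $H$. Letting $H\to\infty$ attains every $C<(1+\delta)/(1-\delta)$. ∎

### 4.5. Proof of Theorem 3

Correct rounding is an odd function, so the rounding errors of a symmetric oscillation cancel. We use an asymmetric oscillation of period three instead. Put

$$
u=2^{-t},\qquad N=\frac2u\ge16,\qquad M=\frac{100}{u^4},\qquad \lambda=1+\frac{2u}3,\qquad \nu=\frac{3N^2+19N+40}{50N^2}<\frac1{10}.
$$

Note that $Mu^2=25N^2$.

Divide the $n=3+3M$ coordinates into one *large* triple and $M$ *small* triples. We specify each sequence by a pattern $(y_0,y_1,y_2)$. At time $k$, coordinate $l\in\{0,1,2\}$ of a triple takes the value $y_{k+l}$, with indices modulo $3$.

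| | Large triple | Each small triple |
|---|---|---|
| $\bar p$ | $(0,0,0)$ | $-(1+\frac{7u}8)(1,1,1)$ |
| $q^k$ | $(N,\ N+5,\ -2N-5)$ | $u\,(-\frac14,\ \frac14+\nu,\ -\nu)$ |
| $\operatorname{fl}(\bar p+q^k)$ | $(N,\ N+4,\ -2N-8)$ | $(-1-2u,\ -1,\ -1)$ |
| $v^k$ | $(-N,\ -N-4,\ 2N+8)-\lambda(1,1,1)$ | $\frac{2u}3(2,-1,-1)$ |

The first two rows are definitions. To check the third, note that floating-point numbers have spacing $4$ in $[N,2N]$, spacing $8$ in $[2N,4N]$, and spacing $2u$ in $[1,2]$. On a small triple, the pattern of $\bar p+q^k$ is

$$
-(1+u)(1,1,1)+u\Big(-\frac18,\ \frac38+\nu,\ \frac18-\nu\Big),
$$

and $-(1+u)$ is the midpoint of the adjacent floating-point numbers $-1-2u$ and $-1$. No entry is a tie.

Let $e^k=\operatorname{fl}(\bar p+q^k)-(\bar p+q^k)$. Then the fourth row is the vector $v^k$ of Lemma 4. We now verify the hypotheses of that lemma.

Both patterns of $q^k$ have zero sum. Hence $\bar p^\top q^k=0$ and $q^0+q^1+q^2=0$. The three vectors $q^k$ have a common length $\ell$, so they span a plane $W$ and meet at angles of $120^\circ$.

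The pattern of $v^k$ sums to zero on the small triples, so $\bar p^\top v^k=0$. The vector $\Delta=v^0+v^1+v^2$ vanishes on the small triples. Each of its entries on the large triple equals $4-3\lambda=1-2u>0$.

It remains to find $\theta$. From the table,

$$
\begin{aligned}
v^{k\top}q^{k-1}&=(3N^2+19N+40)-2\nu Mu^2=0,\\
-v^{k\top}q^k&=(6N^2+35N+60)+\tfrac12Mu^2=\tfrac{37}2N^2+35N+60,\\
\ell^2&=(6N^2+30N+50)+Mu^2\big(\tfrac18+\tfrac\nu2+2\nu^2\big)\le11N^2+30N+50.
\end{aligned}
$$

The vectors $\Pi v^k$ and $q^{k+1}-q^k$ both lie in the plane $W$ and are orthogonal to $q^{k-1}$. They are therefore parallel. Their inner products with $q^k$ are $v^{k\top}q^k$ and $-\frac32\ell^2$ respectively. Hence $q^{k+1}-q^k=\theta\Pi v^k$, where

$$
0<\theta=\frac{3\ell^2}{37N^2+70N+120}\le\frac{33N^2+90N+150}{37N^2+70N+120}<1.
$$

Lemma 4 with $\sigma=1$ gives a LASSO problem with three rows and $L=1$. Its iterates under Model B satisfy $x^{k+3}=x^k+\Delta$.

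Finally, keep $g$ fixed and replace $x^0$ by $x^0+w$. The gradient at $x^k+w$ differs from the gradient at $x^k$ by a fixed vector of norm at most $\|w\|_2$. The original gradients have finitely many distinct entries, and $\operatorname{fl}$ is constant near each of them. The original iterates are also bounded away from the boundary of the orthant. For all small $w$, the new iterates are therefore exactly $x^k+w$. ∎

### 4.6. Proof of Theorem 4

For each $k$, all the random variables below are bounded. Put $\delta'=\delta/(1-\delta)$. From $|e^k|\le\delta|d^k-e^k-\xi^k|$ we get $|e^k|\le\delta'(\lambda\mathbf 1+|d^k|)$. By (3.1) and Lemma 1(a),

$$
s\,e^{k\top}d^k\le\delta'\big(\lambda\|x^k-x^{k+1}\|_1+s\|d^k\|_2^2\big)\le\delta'\big(f(x^k)+f(x^{k+1})+4B_k\big).
$$

The zero-mean hypothesis gives $\mathbb E[e^{k\top}z^{k+1}]=-s\,\mathbb E[e^{k\top}d^k]$. Write $a_k=\mathbb Ef(x^k)-f^\star\ge0$. Since $4\delta'<1$, Lemma 1(a) yields

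$$
\frac{\mathbb E[R_k^2-R_{k+1}^2]}{2s}\ge(1-5\delta')a_{k+1}-\delta'a_k-2\delta'f^\star.
$$

Summing gives

$$
(1-6\delta')\sum_{i=1}^ka_i\le\frac{R_0^2}{2s}+\delta'a_0+2\delta'kf^\star.
$$

Multiply by $(1-\delta)/k$ and apply Jensen's inequality. ∎

## 5. Conclusions

Under the relative error model of [10], the worst-case behaviour of proximal gradient on $\ell_1$-regularized problems is governed by $\rho=\delta^2\sqrt{n/8}$. The relative error floor is of order $\delta+\rho$ when this quantity is small, and boundedness is lost at $\rho=1+O(\delta)$. Correct rounding has a threshold of the same order, while zero-mean errors admit a dimension-free bound in expectation.

The examples are worst-case constructions with many repeated columns, and we make no claim about typical data. We have not determined the leading constant for correct rounding, which lies between $8$ and $300$. We also leave open the factor of two in the limiting error floor of Corollary 2.1.

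## Appendix A. Floating-point representation

A floating-point number with $t$ significant bits is either zero or of the form $\pm m2^e$, with integers $e$ and $2^{t-1}\le m<2^t$. We ignore overflow and underflow. Consecutive numbers in $[2^j,2^{j+1}]$ are $2^{j+1-t}$ apart. Rounding to the nearest one satisfies $|\operatorname{fl}(x)-x|\le2^{-t}|x|$ [11, Chapter 2]. Theorem 3 does not depend on how ties are broken. For $t=3$ and $t=4$, all rounded values in its proof lie within the range of the corresponding FP8 formats [12].

## Appendix B. Some known results

If $g$ is convex with an $L$-Lipschitz gradient and $0<s\le1/L$, then for all $x,x'$ [3, Chapter 5],

$$
g(x')\le g(x)+\nabla g(x)^\top(x'-x)+\frac1{2s}\|x'-x\|_2^2, \tag{B.1}
$$

$$
g(x')\ge g(x)+\nabla g(x)^\top(x'-x)+\frac s2\|\nabla g(x')-\nabla g(x)\|_2^2, \tag{B.2}
$$

$$
(\nabla g(x')-\nabla g(x))^\top(x'-x)\ge s\|\nabla g(x')-\nabla g(x)\|_2^2. \tag{B.3}
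$$

For a closed proper convex function $h$, the Moreau envelope $h_s(w)=\min_x\{h(x)+\frac1{2s}\|x-w\|_2^2\}$ is convex and differentiable. Its gradient is $\nabla h_s(w)=(w-\operatorname{prox}_{sh}(w))/s$ [2, Chapter 12].
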